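\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{problem}{Problem}
\newtheorem{question}{Question}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}

\title{A Combinatorial Rigidity approach to\\ Simultaneous Metric and Preference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Simultaneous Metric and Preference Learning, users compare pairs of known items in $\R^d$. Each user prefers the item closer to a personal \emph{ideal point}, and all users share an unknown Mahalanobis metric. Canal, Mason, Vinayak and Nowak (2022) gave necessary conditions and sufficient conditions for a set of comparisons to determine the metric and the ideal points, and left open the problem of matching them. We solve this problem for generic items, in every dimension and for any number of users, by treating the items as pins of a geometric incidence system. Let $r(P)$ be the size of a spanning forest of the pairs shown to a group $P$ of users. The parameters are identifiable if and only if $r(\{k\})\ge d$ for each user $k$ and
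\[
\sum_{P\in\Pi}\big(r(P)-d\big)\ \ge\ d(d+1)/2
\]
for every partition $\Pi$ of the users. When the inequality fails, its largest deficit is exactly the dimension of the ambiguity in the metric. We deduce a deterministic polynomial time test for identifiability, and we confirm the conjecture of the same authors that random comparisons achieve the optimal sample size with many users.
\end{abstract}

\section{Introduction}

Simultaneous Metric and Preference Learning asks for a notion of similarity common to a crowd, together with the taste of each member of the crowd, from comparisons between items. The comparisons put to user $k$ form a graph $G_k$ on the items, and we call $\G=(G_1,\ldots,G_K)$ a \emph{design}.

\begin{problem}[Simultaneous Metric and Preference Learning]\label{prob:learning}
Let $X=[x_1\ldots x_n]$ be known items in $\R^d$, and let $\G$ be a design on $[n]$. A positive definite matrix $M$ and ideal points $u_1,\ldots,u_K\in\R^d$ are unknown. For every user $k$ and every edge $ij$ of $G_k$ we observe
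\[
\delta^k_{ij}=(x_i-u_k)^TM(x_i-u_k)-(x_j-u_k)^TM(x_j-u_k).
\]
Find $M$ and $u_1,\ldots,u_K$.
\end{problem}

Throughout, $D=d(d+1)/2$, so there are $D+dK$ unknowns. A single user would have to answer $D+d$ comparisons. A crowd can hope to share the cost of the metric, at $d+D/K$ comparisons per user. We determine which designs realize this hope.

Exact values $\delta^k_{ij}$ are the relevant data for noisy binary answers too. In the logistic and probit models, the probability of an answer is a known strictly monotone function of $\delta^k_{ij}$. Such a model is statistically identifiable on a design exactly when Problem~\ref{prob:learning} has a unique solution.

\subsection{Review: Previous Approaches to Metric and Preference Learning}

The ideal point model goes back to Coombs \cite{coombs}. Learning preferences under a known metric \cite{jamieson} and learning a metric from comparisons among known points \cite{mason} are both well studied. Xu and Davenport \cite{xu} proposed learning the two together, for one user.

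The closest earlier work is that of Canal, Mason, Vinayak and Nowak \cite{canal}, who introduced Problem~\ref{prob:learning} and reduced it to a linear system. They proved three necessary counting conditions and showed that these are not sufficient. They also proved that a special family of designs, called incremental, identifies the parameters. They record that a matching set of necessary and sufficient conditions ``has remained elusive'' \cite[Section 2.2]{canal}. For one user they showed that random pairs are optimal up to a constant factor, and they conjectured the same for many users \cite[Section 2.3]{canal}.

Wang, So and Vinayak \cite{wang} later proved that users who answer at most $d$ comparisons each reveal nothing about the metric when the items are generic. Their positive results assume that the items cluster on low dimensional subspaces. We know of no general characterization for more than one user.

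\medskip

Our viewpoint is geometric. Call a connected component of $G_k$ a \emph{block} of user $k$. If two parameter values give the same observations, then their difference defines, for each block, a quadric through all the items in that block. These quadrics share their quadratic part, and those of one user also share their linear part. Ambiguity in Problem~\ref{prob:learning} is therefore an incidence between given points and unknown quadrics, prescribed by the hypergraph of blocks.

Sitharam, Tarifi and Wang \cite{stw} introduced this way of thinking for Dictionary Learning. They regard the data as \emph{pins} of an incidence system, pass to a rigidity matrix, and seek a count on the underlying hypergraph that decides its generic rank. We carry out the same program for Problem~\ref{prob:learning}. We use their method, but none of their theorems.

\section{Contributions}

\textbf{Contribution to machine learning}:
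We answer the following question of \cite{canal}.

\begin{problem}[Identifying Designs]\label{prob:designs}
For generic items, characterize the designs $\G$ for which Problem~\ref{prob:learning} has a unique solution.
\end{problem}

\begin{itemize}
\item The \emph{main result} is a necessary and sufficient counting condition, valid for all $d$, $n$ and $K$. It also gives the exact number of metric parameters that an arbitrary design determines (Theorem~\ref{thm:main}).
\item An equivalent condition in terms of forests shows how the sufficient condition of \cite{canal} must be relaxed to become necessary (Corollary~\ref{cor:forests}).
\item Random comparisons identify the parameters at the optimal sample size, as conjectured in \cite{canal}. For $(d+1)/2\le K\le D$ and $O(d^2)$ items, the smallest possible number $d+\lceil D/K\rceil$ per user is enough with probability $1-O(1/d)$ (Corollary~\ref{cor:random}).
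\item Identifiability can be decided from the design alone, in deterministic polynomial time (Corollary~\ref{cor:algorithm}).
\end{itemize}

\noindent\textbf{Contribution to combinatorial rigidity}:

The values of the shared quadratic form at the items can be viewed as heights. If the heights were free unknowns, we would have a lifting problem of the kind studied in scene analysis \cite{whiteley89}, whose rank follows from a theorem of Lov\'asz \cite{lovasz}. The difficulty is that the heights are quadratic in the same coordinates that define the lifting problem. Terms in a Laplace expansion of the rigidity matrix, as used in \cite{ww,stw}, could then cancel. We prove that the expected rank is nevertheless attained, by two degenerations.

\begin{itemize}
\item We let two items collide, in the manner of vertex splitting \cite{whiteley90}. A counting argument finds a pair whose collision loses at most one constraint.
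\item We recover the lost constraint from the direction of the collision. To show that this works, we specialize one coordinate of the items and use induction on $d$. This step is in the spirit of the Horace method for interpolation \cite{hirschowitz}.
\end{itemize}

\section{Classification of designs and previous identifiability results}

The \emph{rank} $r(G)$ of a graph $G$ on $[n]$ is the number of edges in a spanning forest. For a set $P$ of users, write
\[
G_P=\bigcup_{k\in P}G_k,\qquad r(P)=r(G_P),\qquad r_k=r(G_k).
\]
In this notation, the necessary conditions of \cite[Proposition 2.1]{canal} are
\begin{equation}\label{eq:old}
r_k\ge d\ \text{ for all }k,\qquad \sum_k r_k\ge D+dK,\qquad r([K])\ge D+d.
\end{equation}
They examine the users one at a time and all together. They miss redundancy inside a subgroup.

\begin{example}\label{ex:subgroup}
Let $d=2$, so $D=3$. Users $1$ and $2$ both answer the path on items $1,2,3,4$, and user $3$ answers the path on items $5,6,7,8$. All of \eqref{eq:old} holds. Each user spends two comparisons on an ideal point and contributes one linear equation on $M$. The first two users contribute the same equation, so $M$ is not determined.
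\end{example}

The sufficient condition of \cite[Proposition 2.2]{canal} concerns designs with $D+dK$ comparisons. It sets aside $d$ comparisons for each user. It then requires a single ordering of the other $D$ comparisons such that, when they are listed after the $d$ comparisons of any one user, every comparison in the list brings in a new item. Table~\ref{tab:classification} places these results next to ours.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.24\textwidth}|p{0.31\textwidth}|p{0.32\textwidth}|}
\hline
Designs & Previous result & This paper\\ \hline
One user & Identifiable iff $r_1\ge D+d$ \cite{canal} & Case $K=1$ of Theorem~\ref{thm:main}\\ \hline
At most $d$ pairs per user & No information on $M$ \cite{wang} & Case $\sigma(\G)=0$ of Theorem~\ref{thm:main}\\ \hline
Incremental & Identifiable \cite{canal} & Special case of Corollary~\ref{cor:forests}\\ \hline
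Arbitrary & Necessary conditions \eqref{eq:old} \cite{canal} & Exact condition, polynomial time test\\ \hline
Random, many users & Conjecture \cite{canal} & Corollary~\ref{cor:random}\\ \hline
\end{tabular}
\caption{Identifiability for generic items.}
\label{tab:classification}
\end{table}

Two neighboring problems are outside the scope of our results.

\begin{question}\label{q:lowrank}
Which designs are identifying when $M$ is known to have a given rank below $d$?
\end{question}

\begin{question}\label{q:sphere}
Which designs are identifying when the items are generic points of the unit sphere and the trace of $M$ is known?
\end{question}

\section{Main Result: Combinatorial Rigidity Characterization for Metric and Preference Learning}

We first express uniqueness as the rigidity of an incidence system, and then state the characterization.

\subsection{Algebraic Representation, Rigidity and Linearization}

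Following \cite{canal}, put $v_k=-2Mu_k$. Then
\[
\delta^k_{ij}=x_i^TMx_i-x_j^TMx_j+v_k\cdot(x_i-x_j)
\]
is linear in $(M,v_1,\ldots,v_K)$. The matrix of this linear map is the \emph{rigidity matrix} $\Gamma(\G,X)$. It has one row per comparison and $D+dK$ columns. Its kernel is the solution set of the following problem.

\begin{problem}[Pinned Quadric-Incidence Problem]
Given pins $X$ and a design $\G$, find all symmetric matrices $Q$ and vectors $v_1,\ldots,v_K$ such that, for each $k$, the function
\[
F_k(x)=x^TQx+v_k\cdot x
\]
is constant on the pins of each block of $G_k$.
\end{problem}

We call a solution a \emph{flex}, and its matrix $Q$ a \emph{metric flex}. The framework $(\G,X)$ is \emph{rigid} if its only flex is zero. It is \emph{minimally rigid} if it is rigid and has exactly $D+dK$ comparisons.

The tuples $(M,v_1,\ldots,v_K)$ with $M$ positive definite form an open set, in bijection with the parameters of Problem~\ref{prob:learning}. Whatever the true parameters are, Problem~\ref{prob:learning} therefore has a unique solution if and only if $(\G,X)$ is rigid. The metrics consistent with the observations are the positive definite matrices $M+Q$ with $Q$ a metric flex.

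We call $X$ \emph{generic} if its entries are algebraically independent over $\mathbb{Q}$. Items drawn from any joint density are generic with probability $1$.

\subsection{Statement of results}

Define the \emph{surplus} of a design in dimension $d$ by
\begin{equation}\label{eq:surplus}
\sigma(\G)=\min_{\Pi}\sum_{P\in\Pi}\big(r(P)-d\big),
\end{equation}
where $\Pi$ ranges over the partitions of $\{k:r_k\ge d\}$ into nonempty parts. If there are no such users, $\sigma(\G)=0$.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $X$ be generic and let $\G$ be any design. The space of metric flexes has dimension $\max\{0,D-\sigma(\G)\}$. Moreover:
\begin{enumerate}
\item[(a)] The metric is identifiable if and only if $\sigma(\G)\ge D$.
\item[(b)] The metric and all ideal points are identifiable if and only if $r_k\ge d$ for all $k$ and
\begin{equation}\label{eq:partition}
\sum_{P\in\Pi}r(P)\ \ge\ D+d\,|\Pi|\qquad\text{for every partition $\Pi$ of $[K]$.}
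\end{equation}
\item[(c)] Suppose that user $k$ answers $m_k$ comparisons and $\sum_k m_k=D+dK$. The framework is minimally rigid if and only if $m_k\ge d$ for all $k$ and $\sum_{k\in P}(m_k-d)\le r(P)-d$ for every nonempty $P\subseteq[K]$.
\end{enumerate}
\end{theorem}

The last two conditions in \eqref{eq:old} are \eqref{eq:partition} for the finest and the coarsest partition. In Example~\ref{ex:subgroup} the partition $\{1,2\},\{3\}$ attains $\sigma(\G)=2$, so exactly one degree of freedom remains.

The next corollary replaces the ordering in the condition of \cite{canal} by the absence of cycles, and lets the chosen comparisons depend on the user.

\begin{corollary}[Forest characterization]\label{cor:forests}
For generic $X$, the framework is rigid if and only if there are integers $t_1,\ldots,t_K\ge0$ with sum $D$ and the following property. For each user $k$, one can choose $t_l$ comparisons of every user $l$, and $d$ further comparisons of user $k$, that together form a forest with $D+d$ edges.
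\end{corollary}

If every user answers $m$ comparisons, then $m\ge d+D/K$ and $n>D+d$ are necessary. Random designs meet these bounds.

\begin{corollary}[Random comparisons]\label{cor:random}
Let $X$ be generic, and let every user answer $m$ pairs.
\begin{enumerate}
\item[(a)] Let $0<\varepsilon<1/2$, $n\ge(D+d)/\sqrt{\varepsilon}$ and $(1-2\varepsilon)m\ge d+D/K$. If all pairs are independent and uniform, the framework is rigid with probability at least $1-(K+1)e^{-2\varepsilon^2m}$.
\item[(b)] Let $d\ge2$, $(d+1)/2\le K\le D$, $n\ge8(D+d)$ and $m=d+\lceil D/K\rceil$. If each user independently receives a uniform set of $m$ distinct pairs, the framework is rigid with probability at least $1-\frac1{3d}-D^24^{-d}$.
\end{enumerate}
\end{corollary}

These three results are proved in Section~\ref{sec:proofs}. The algorithm for the next one is given in Section~\ref{sec:algorithm}.

\begin{corollary}[Identifiability Testing Algorithm]\label{cor:algorithm}
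Given $d$ and $\G$, a deterministic polynomial time algorithm computes $\sigma(\G)$ and decides generic rigidity. If the framework is rigid, the algorithm selects $D+dK$ of its comparisons that form a minimally rigid framework.
\end{corollary}

\section{Proof of Results}\label{sec:proofs}

We regard $X$ as a $d\times n$ matrix, and write $e_1,\ldots,e_n$ for the standard basis of $\R^n$. For numbers $t_k$ indexed by users, $t(P)$ means $\sum_{k\in P}t_k$. For subspaces $C_k$, the symbol $C_P$ means $\sum_{k\in P}C_k$.

\subsection{Algebraic Representation}

We begin by eliminating the ideal points. For a graph $G$ and a design $\G$ put
\begin{gather*}
C(G)=\operatorname{span}\{e_i-e_j: ij\in G\},\qquad W_X(G)=C(G)\cap\ker X,\\
W_X(\G)=\sum_kW_X(G_k).
\end{gather*}
The space $C(G)$ has dimension $r(G)$, and consists of the vectors that sum to zero on every block. In particular it depends only on the blocks. For a symmetric matrix $Q$, let $q\in\R^n$ be its \emph{height vector}, $q_i=x_i^TQx_i$.

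\begin{lemma}\label{lem:eliminate}
$Q$ is a metric flex if and only if $q\perp W_X(\G)$.
\end{lemma}

\begin{proof}
The condition for user $k$ is $q+X^Tv_k\perp C(G_k)$. Some $v_k$ satisfies it exactly when $q$ lies in $C(G_k)^\perp+\operatorname{im}X^T=W_X(G_k)^\perp$.
\end{proof}

\subsubsection{Genericity}

We use two standard principles. First, a matrix whose entries are rational polynomials in $X$ attains its maximum rank at every generic $X$. One rigid placement of the items, however special, thus proves generic rigidity. Second, if the coefficients of a homogeneous linear system depend continuously on a parameter, the set of parameters at which it has a nonzero solution is closed. Hence a nonzero solution for almost all parameters in a vector space gives one for all of them.

For generic $X$ we also have the following two facts.

\begin{enumerate}
\item[(F1)] $X$ maps $C(G)$ onto a space of dimension $\min\{r(G),d\}$, because the edge vectors of a forest can be prescribed freely. Thus $\dim W_X(G)=\max\{0,r(G)-d\}$. In a flex, $Q$ determines $v_k$ if and only if $r_k\ge d$.
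\item[(F2)] If $T$ is a forest with $d+1$ edges, $W_X(T)$ is a line, which we call \emph{elementary}. Every $W_X(G)$ is a sum of elementary lines with $T\subseteq G$. Indeed, if $r(G)>d$, fix $d$ edges of a spanning forest and add each of its other edges in turn. The resulting vector has a nonzero coefficient on the added edge, so we get $r(G)-d$ independent lines.
\end{enumerate}

\subsection{The Linear Part of the Rigidity Matrix and its Generic Combinatorics}

The dimension of $W_X(\G)$ is given by a known theorem on Dilworth truncation. It is due to Lov\'asz \cite{lovasz} for $s=1$; see \cite{ly} for its use in rigidity and \cite{rw} for general $s$. We include a proof because we need the direct sum as well as the formula.

\begin{lemma}\label{lem:lovasz}
Let $C_1,\ldots,C_p$ be subspaces of a finite dimensional real space $V$, each of dimension at least $s\ge1$. For almost every linear map $Z:V\to\R^s$, the space $W=\sum_k(C_k\cap\ker Z)$ satisfies
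\[
W=\bigoplus_{P\in\Pi}(C_P\cap\ker Z)\quad\text{for some partition $\Pi$ of $[p]$,}
\]
and $\dim W=\min_\Pi\sum_{P\in\Pi}(\dim C_P-s)$. If the $C_k$ are rational subspaces of $\R^n$, this holds for every generic $Z$.
\end{lemma}

\begin{proof}
For each partition $\Pi$, consider the linear map
\[
R_\Pi(Z):\ \bigoplus_{P\in\Pi}C_P\to V\oplus(\R^s)^\Pi,\qquad
(\omega_P)\mapsto\Big(\sum_P\omega_P,\ (Z\omega_P)_P\Big),
\]
defined on the external direct sum. Take $Z$ such that all these maps have maximum rank and $Z(C_k)=\R^s$ for every $k$. Every partition satisfies $W\subseteq\sum_P(C_P\cap\ker Z)$, so $\dim W$ is at most the stated minimum. The finest partition gives equality of spaces. Let $\Pi$ give equality with as few parts as possible. It suffices to show that its sum is direct.

If not, choose a nonzero $\omega\in\ker R_\Pi(Z)$ with as few nonzero components as possible. It has two nonzero components, say at $P$ and $P'$. Let $h$ be any functional vanishing on $W$. For each $S\in\Pi$ there is $a_S\in\R^s$ such that $h+a_S^TZ$ vanishes on $C_S$. Thus $(h,(a_S))$ annihilates the image of $R_\Pi(Z)$.

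The rank of $R_\Pi$ is constant near $Z$. Along any line $Z+\tau\dot Z$, the vector $\omega$ therefore extends to a smooth curve of kernel vectors. Differentiate the kernel equation at $\tau=0$ and apply $(h,(a_S))$. This gives $\sum_Sa_S^T\dot Z\omega_S=0$. Since $\dot Z$ is arbitrary,
\[
\sum_S a_{S,j}\,\omega_S=0\qquad(j=1,\ldots,s).
\]
So $\big((a_{S,j}-a_{P,j})\omega_S\big)_S$ is a kernel vector with fewer nonzero components than $\omega$, and it must vanish. Hence $a_P=a_{P'}$, and $h$ vanishes on $C_{P\cup P'}\cap\ker Z$. As $h$ was arbitrary, this space lies in $W$. Merging $P$ and $P'$ then contradicts the choice of $\Pi$.
\end{proof}

Users with $r_k<d$ contribute nothing to $W_X(\G)$, so Lemma~\ref{lem:lovasz} gives
\begin{equation}\label{eq:dimW}
\dim W_X(\G)=\sigma(\G)\qquad\text{for generic }X.
\end{equation}
There are thus $\sigma(\G)$ independent equations on the $n$ heights. It remains to show that they have the largest possible rank on the height vectors of quadratic forms.

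\subsection{Required Hypergraph Properties}

Write $s_k=r_k-d$, and let $N=D+d+1=\binom{d+2}{2}$ be the dimension of the space of polynomials of degree at most $2$ on $\R^d$.

\begin{definition}
A design is \emph{reduced} if $s_k\ge1$ for all $k$, and $r(P)-d\ge s(P)+1$ whenever $|P|\ge2$.
\end{definition}

For a reduced design, the finest partition attains \eqref{eq:surplus}, so $\sigma(\G)=\sum_ks_k$.

\begin{lemma}\label{lem:reduce}
For generic $X$ and any design $\G$, some reduced design on the same items has the same space $W_X(\G)$.
\end{lemma}

\begin{proof}
Among the designs with this space, take one with the fewest users. By (F1), every $s_k\ge1$. If $|P|\ge2$, then $W_X(G_P)$ is not contained in $W_X(\G)$, since otherwise the single graph $G_P$ could replace the users in $P$. The partition in Lemma~\ref{lem:lovasz} is therefore the finest one, and the sum of the $W_X(G_k)$ is direct. For $|P|\ge2$, the space $W_X(G_P)$ strictly contains $\bigoplus_{k\in P}W_X(G_k)$. Comparing dimensions gives $r(P)-d>s(P)$.
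\end{proof}

For a pair $ij$ of items, let $\G/ij$ be the design on $n-1$ items obtained by identifying $i$ and $j$ in every graph and deleting loops. This lowers the rank of a graph by one if $i$ and $j$ share a block, and preserves the rank otherwise.

\begin{lemma}\label{lem:pair}
Let $d\ge2$, and let $\G$ be a reduced design with $\sigma(\G)=D$ on $n\ge N+1$ items. There is a pair $ij$ for which one of the following holds.
\begin{enumerate}
\item[(i)] No block of any user contains both items, and $\sigma(\G/ij)\ge D$.
\item[(ii)] Exactly one user has a block containing both items, that block has at least three items, and $\sigma(\G/ij)\ge D-1$.
\end{enumerate}
In both cases every graph of $\G/ij$ has rank at least $d$.
\end{lemma}

\begin{proof}
Let each block with at least three items give weight $1$ to each of its pairs, and each block with two items give weight $2$ to its pair. Since $r_k\ge3$, a block of user $k$ with $\beta$ items gives total weight at most $(\beta-1)(r_k+1)/2$. The numbers $\beta-1$ add up to $r_k$. User $k$ therefore gives total weight at most $\binom{d+s_k+1}{2}$.

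For $1\le s\le D$ we have $\binom{d+s+1}{2}\le sN$. The left side is convex in $s$, so it is enough to check the endpoints. At $s=1$ there is equality, and at $s=D$ the inequality reads $N(D+d)/2\le DN$. The total weight is thus at most
\[
N\sum_ks_k=ND<N(N+1)\le2\binom n2 .
\]
Some pair $ij$ has weight $0$ or $1$, and these are the cases (i) and (ii).

After identifying $i$ and $j$, each set $P$ with $|P|\ge2$ has rank at least $r(P)-1\ge d+s(P)$. Each single user keeps its rank, except that one user loses $1$ in case (ii). All ranks stay at least $d$, and summing over the parts of a partition gives the bounds on $\sigma(\G/ij)$.
\end{proof}

\subsection{Proof of Main Theorem and Corollaries}

The substance of Theorem~\ref{thm:main} is the following statement.

\begin{theorem}\label{thm:core}
If $X$ is generic and $\sigma(\G)\ge D$, then $q\perp W_X(\G)$ implies $Q=0$.
\end{theorem}

Its proof is an induction on $d$, and then on $n$, along these lines.
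\begin{itemize}
\item We collide the pair of Lemma~\ref{lem:pair}. At most one flex of the smaller framework survives, up to scale.
\item The comparison between the colliding items becomes a directional derivative of one function $F_k$. It removes the surviving flex, unless $F_k$ has zero gradient at the merged item.
\item Lemma~\ref{lem:center} excludes that possibility, using Theorem~\ref{thm:core} in dimension $d-1$.
\end{itemize}

Say that $Q$ is \emph{centered} at an item $o$ for a graph $G$ if the function
\begin{equation}\label{eq:centered}
a\mapsto(x_a-x_o)^TQ(x_a-x_o)
\end{equation}
is constant on every block of $G$. This is a linear condition on $Q$. Let $G\ominus o$ denote a graph whose blocks are those of $G$, except that $o$ is moved to a block of its own. Then $C(G\ominus o)=C(G)\cap e_o^\perp$.

\begin{lemma}\label{lem:center}
Let $d\ge2$, and assume Theorem~\ref{thm:core} in dimension $d-1$. Let $X$ be generic and $\sigma(\G)\ge D-d$. Let $G$ be a graph of rank at least $d$ in which the item $o$ is not isolated. Then no nonzero metric flex of $(\G,X)$ is centered at $o$ for $G$.
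\end{lemma}

\begin{proof}
Discard the users with $r_k<d$, which impose no condition on $Q$. Suppose that the lemma fails. Then $\Gamma(\G,X)$, with the rows expressing centering appended, has a nonzero kernel, and so the lemma fails at every generic $X$. Fix the first $d-1$ rows $Y$ of $X$, and let the last row $z\in\R^n$ vary. We will specialize $z$ to $e_o$, one linear condition at a time, without losing constraints on $Q$.

A \emph{stage} is a pair $(A,\U)$ of the following kind. The subspace $A\subseteq\R^n$ is a sum of elementary lines $W_Y(T)$, where the $T$ are forests with $d$ edges, none incident to $o$. The list $\U=(U_1,\ldots,U_p)$ consists of spaces $U_k=W_Y(H_k)$ for graphs $H_k$, and no $U_k$ is contained in $A$. For $z\in A^\perp$, place the items at the columns of $\binom Yz$ and consider the linear system in $Q$ and scalars $b_1,\ldots,b_p$:
\begin{equation}\label{eq:stage}
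Q\text{ is centered at $o$ for $G$},\qquad q\perp A,\qquad q+b_kz\perp U_k\quad(k\le p).
\end{equation}
For almost all $z\in A^\perp$, no $U_k$ is orthogonal to $z$. The nonzero solutions of \eqref{eq:stage} then correspond to the nonzero centered $Q$ whose height vector is orthogonal to
\[
E(z)=A+\sum_k(U_k\cap z^\perp).
\]
Let a bar denote the image in $\R^n/A$. By Lemma~\ref{lem:lovasz} with $s=1$, almost all $z\in A^\perp$ satisfy
\begin{equation}\label{eq:value}
\dim E(z)=\dim A+\min_\Pi\sum_{P\in\Pi}\big(\dim\bar U_P-1\big).
\end{equation}
Call the right side the \emph{value} of the stage. Call the stage \emph{bad} if its value is at least $D-d$ and \eqref{eq:stage} has a nonzero solution for every $z\in A^\perp$. By closedness, badness depends only on $A$ and on the spaces $E(z)$ for almost all $z$.

The stage with $A=0$ and $U_k=W_Y(G_k)$ is bad. Indeed, for almost all $z$ the matrix $X=\binom Yz$ is generic and $E(z)=W_X(\G)$. Choose a bad stage with $\dim A$ as large as possible and, subject to that, with $p$ as small as possible. Put $\mu_k=\dim\bar U_k-1$. If $\mu_k=0$, then $U_k\cap z^\perp\subseteq A$ for almost all $z$, and $U_k$ could be dropped. So every $\mu_k\ge1$.

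\begin{claim}\label{claim:strict}
If $|P|\ge2$, then $\dim\bar U_P\ge\mu(P)+2$.
\end{claim}

Suppose that $P$ is an inclusion-minimal counterexample, and put $U=A+U_P$. Every nonempty proper subset $S$ of $P$ satisfies
\begin{equation}\label{eq:proper}
\dim\bar U_S-1\ge\mu(S),
\end{equation}
whereas $\dim\bar U_P-1\le\mu(P)$. The minimum in Lemma~\ref{lem:lovasz} for the spaces $\bar U_k$, $k\in P$, is therefore attained by the partition with one part. Consequently, for almost all $z\in A^\perp$,
\begin{equation}\label{eq:tight}
A+\sum_{k\in P}(U_k\cap z^\perp)=U\cap z^\perp .
\end{equation}

Next apply Lemma~\ref{lem:lovasz} with $Z=Y$ to the graphs $H_k$, $k\in P$, together with the forests that define $A$. It partitions these graphs into groups, with unions $J_1,\ldots,J_t$, such that $U=\bigoplus_jW_Y(J_j)$. Each line defining $A$ lies in one summand, so the decomposition stays direct modulo $A$. If $P_j$ is the set of $k\in P$ in group $j$, then $\bar U_P=\bigoplus_j\bar U_{P_j}$. If two of the $P_j$ were nonempty, \eqref{eq:proper} would give $\dim\bar U_P\ge\mu(P)+2$. So $P$ lies in one group, say the first, and $U=A+W_Y(J_1)$.

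By \eqref{eq:tight}, replacing the spaces $U_k$, $k\in P$, by the single space $W_Y(J_1)$ preserves $E(z)$ for almost all $z$. This gives a bad stage with the same $A$ and smaller $p$, a contradiction. Claim~\ref{claim:strict} follows.

\begin{claim}\label{claim:empty}
$p=0$.
\end{claim}

By Claim~\ref{claim:strict} and \eqref{eq:value}, the value of the stage is $\dim A+\sum_k\mu_k$. Suppose that $p\ge1$. The space $U_1\cap e_o^\perp=W_Y(H_1\ominus o)$ has codimension at most one in $U_1$. As $\dim\bar U_1\ge2$, it is not contained in $A$. By (F2) in dimension $d-1$, it contains an elementary line $\R\alpha\not\subseteq A$ whose forest avoids $o$. Put $A'=A+\R\alpha$.

Pass from $\R^n/A$ to $\R^n/A'$. The dimension of $\bar U_1$ drops by one and stays positive. For $k\ne1$, the dimension of $\bar U_k$ is unchanged, because Claim~\ref{claim:strict} gives $\bar U_1\cap\bar U_k=0$. So $(A',\U)$ is a stage. For $|P|\ge2$ the dimension of $\bar U_P$ stays at least $\mu(P)+1$. The new value is therefore at least $(\dim A+1)+(\sum_k\mu_k-1)$, which is the old value.

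For $z\in A'^\perp$, take a nonzero solution of the old system \eqref{eq:stage}. Since $\alpha\in U_1$, it satisfies $\alpha\cdot q=-b_1\,\alpha\cdot z=0$, and so it solves the new system. Thus $(A',\U)$ is bad, contrary to the maximality of $\dim A$. Claim~\ref{claim:empty} follows.

\medskip

We now have $\dim A\ge D-d=\binom d2$. The forests defining $A$ avoid $o$, so $z=e_o$ lies in $A^\perp$. At this $z$ the items are $x_o=(y_o,1)$ and $x_a=(y_a,0)$ for $a\ne o$. By badness there is a nonzero centered
\[
Q=\begin{pmatrix}Q_0&\ell\\ \ell^T&\gamma\end{pmatrix}
\]
with $q\perp A$. Vectors in $A$ vanish at $o$, so $(y_a^TQ_0y_a)_a\perp A$. Regard the forests defining $A$ as the users of a design in dimension $d-1$. By \eqref{eq:dimW} its surplus is at least $\binom d2$, and Theorem~\ref{thm:core} in that dimension gives $Q_0=0$.

At every item, including $o$, the function \eqref{eq:centered} now agrees with the affine function
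\[
g(y,\zeta)=-2\ell\cdot(y-y_o)+\gamma(1-\zeta).
\]
So $g$ is constant on the blocks of $G$. The graph $G\ominus o$ has rank at least $d-1$, and by (F1) its edge vectors span $\R^{d-1}\times\{0\}$. Hence $\ell=0$. Some item $a\ne o$ shares a block with $o$, and $\gamma=g(x_a)=g(x_o)=0$. So $Q=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $d=1$. Some user $k$ has rank at least $2$, and so answers two distinct pairs $ab$ and $a'b'$. A flex satisfies $Q(x_a+x_b)+v_k=0=Q(x_{a'}+x_{b'})+v_k$, which forces $Q=0$.

Let $d\ge2$, and assume the theorem in dimension $d-1$. Take a counterexample with the fewest items. By (F2) and \eqref{eq:dimW}, the space $W_X(\G)$ contains $D$ independent elementary lines. Taking their forests as users, we may assume $\sigma(\G)=D$. By Lemma~\ref{lem:reduce}, we may also assume that $\G$ is reduced.

The space $W_X(\G)$ lies in the space of all affine dependencies among the items, which has dimension $n-d-1$. So $n\ge N$. If $n=N$ the two spaces are equal, and $q\perp W_X(\G)$ says that $x^TQx$ agrees with an affine function at $N$ generic points. No nonzero polynomial of degree at most $2$ vanishes at $N$ generic points, so $Q=0$. Hence $n\ge N+1$.

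Choose $ij$ by Lemma~\ref{lem:pair}, and call the merged item $o$. Let $X'$ be a generic placement of the $n-1$ items of $\G'=\G/ij$. All graphs of $\G'$ have rank at least $d$, so a flex of $(\G',X')$ is determined by its metric flex. We will construct one rigid placement of $\G$, which is a contradiction.

\emph{Case (i).} Here $\sigma(\G')\ge D$, so $(\G',X')$ is rigid by the minimality of $n$. Put $x_i=x_j=x'_o$ and place the other items as in $X'$. This placement of $\G$ has the same flexes as $(\G',X')$, and so it is rigid.

\emph{Case (ii).} Let $k$ be the user with a block containing $i$ and $j$. We may add $ij$ to $G_k$ as an edge, since flexes depend only on the blocks.

The flex space of $(\G',X')$ has dimension at most one. If $\sigma(\G')\ge D$, this follows from the minimality of $n$. Otherwise $\sigma(\G')=D-1$. The affine dependencies of $X'$ form the space $W_{X'}$ of the complete graph, of dimension $n-2-d\ge D$. By (F2), some elementary line lies outside $W_{X'}(\G')$. Adding its forest as a user imposes one linear condition on $Q$ and raises the surplus to $D$, after which only $Q=0$ remains. This proves the bound.

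Suppose that the flex space is spanned by $(Q,v_1,\ldots,v_K)$ with $Q\ne0$. If $2Qx'_o+v_k=0$, then $F_k(x)$ differs from $(x-x'_o)^TQ(x-x'_o)$ by a constant, and $Q$ is centered at $o$ for $G_k/ij$. This graph has rank at least $d$. The item $o$ is not isolated in it, because the block of $i$ and $j$ had at least three items. Also $\sigma(\G')\ge D-1\ge D-d$. This contradicts Lemma~\ref{lem:center}. We can therefore choose $\xi\in\R^d$ with
\[
\xi\cdot(2Qx'_o+v_k)\ne0 .
\]
If the flex space is zero, take any $\xi$.

Put $x_i=x'_o$ and $x_j=x'_o+\tau\xi$, and place the other items as in $X'$. Divide the row of user $k$ and edge $ij$ by $\tau$. Up to sign it becomes the linear form
\[
(Q,v_1,\ldots,v_K)\mapsto\xi\cdot(2Qx'_o+v_k)+\tau\,\xi^TQ\xi .
\]
At $\tau=0$, the other rows have the flex space of $(\G',X')$ as their kernel. By the choice of $\xi$, the whole matrix has full column rank at $\tau=0$. It keeps full column rank for small $\tau\ne0$, which gives a rigid placement of $\G$.
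\end{proof}

\begin{proof}[Proof of Main Theorem]
By Lemma~\ref{lem:eliminate} and \eqref{eq:dimW}, the metric flexes form a space of dimension at least $D-\sigma(\G)$. If $\sigma(\G)\ge D$, this space is zero by Theorem~\ref{thm:core}. Otherwise add $D-\sigma(\G)$ users, each answering a path on its own $d+2$ new generic items. Each of them adds one dimension to $W_X(\G)$ and one linear condition on $Q$. Theorem~\ref{thm:core} applies to the enlarged design, so the original space had dimension at most $D-\sigma(\G)$.

This proves the dimension formula and (a). Part (b) follows from (a) and (F1).

For (c), suppose that the framework is rigid. Then $m_k\ge r_k\ge d$. Apply \eqref{eq:partition} to the partition consisting of $P$ and singletons:
\[
r(P)-d\ \ge\ D-\sum_{k\notin P}(m_k-d)=\sum_{k\in P}(m_k-d).
\]
Conversely, the inequalities in (c) give $r_k\ge m_k\ge d$, and summing them over the parts of a partition gives \eqref{eq:partition}.
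\end{proof}

\begin{remark}
For a generically minimally rigid design, the exceptional placements are the zeros of the nonzero polynomial $\det\Gamma(\G,X)$. This is the pure condition in the sense of \cite{ww,stw}. Some such condition is unavoidable. For example, if all items lie on the unit sphere, then $Q=I$ with all $v_k=0$ is a flex of every design.
\end{remark}

For the corollaries we use the following consequence of Theorem~\ref{thm:main}(b). The framework is generically rigid if there are integers $t_k\ge0$ with
\begin{equation}\label{eq:allocation}
t([K])=D,\qquad r(P)\ge d+t(P)\quad\text{for every nonempty }P\subseteq[K].
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:forests} (Forest characterization)]
Condition \eqref{eq:allocation} is also necessary. For a rigid framework, choose $D$ independent vectors from the spaces $W_X(G_k)$, with $t_k$ of them from user $k$. Those chosen from $P$ lie in $W_X(G_P)$, which has dimension $r(P)-d$.

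Rado's theorem \cite{rado} says that a list of edge sets has distinct representatives forming a forest if and only if, for every $j$, any $j$ of the sets have a union of rank at least $j$. Apply it to the list with $t_l$ copies of each $G_l$ and $d$ further copies of $G_k$. The forest for user $k$ exists exactly when $r(P)\ge t(P)+d$ for all $P\ni k$ and $r(P)\ge t(P)$ for all other $P$. Taken over all $k$, these are the inequalities in \eqref{eq:allocation}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random} (Random comparisons)]
A graph of rank less than $D+d$ has at most $\binom{D+d}2$ pairs inside its blocks. A uniform pair is one of them with probability at most $\theta=((D+d)/n)^2$.

(a) Here $\theta\le\varepsilon$. Reveal the pairs one user at a time, maintaining a forest $S$ that starts empty. Call a pair \emph{new} if it raises the rank of the union of $S$ with the earlier new pairs of the same user. Set aside the first $d$ new pairs of each user, and add that user's later new pairs to $S$. Stop when $|S|=D$.

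Until we stop, each pair is new with conditional probability at least $1-\varepsilon$. If we never stop, fewer than $D+dK\le(1-2\varepsilon)Km$ pairs are new. By comparison with a binomial variable and Hoeffding's inequality, this has probability at most $e^{-2\varepsilon^2Km}$. In the same way, each user has $r_k<d$ with probability at most $e^{-2\varepsilon^2m}$.

Suppose that none of these events occurs, and let $t_k$ count the pairs of user $k$ in $S$. If $t(P)=0$, then $r(P)\ge d$. Otherwise let $k$ be the last user in $P$ with $t_k>0$. The $d$ pairs set aside for $k$ form a forest with the pairs of $S$ that come from $P$. So \eqref{eq:allocation} holds.

(b) Here $m\le2d$ and $\theta\le2^{-6}$. Since $K(m-d)\ge D$, the conditions of Theorem~\ref{thm:main}(b) follow from
\begin{equation}\label{eq:random}
r(P)\ge d+\min\{D,\ |P|(m-d)\}\qquad\text{for every nonempty }P.
\end{equation}
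For a single user, \eqref{eq:random} holds unless $G_k$ has a cycle. We have $2m/(n-1)\le1/d$, so the expected number of cycles in $G_k$ is at most
\[
\sum_{j\ge3}\frac1{2j}\Big(\frac{2m}{n-1}\Big)^j\le\frac1{3d^3}.
\]
As $K\le d^2$, these events contribute at most $1/(3d)$.

Let $|P|=p\ge2$, and reveal the $pm$ pairs of these users in order. Call a pair \emph{wasted} if the earlier pairs have rank less than $D+d$ and it does not raise that rank. This has conditional probability at most $\theta$. Sampling without replacement only helps, because the excluded pairs would not raise the rank. If \eqref{eq:random} fails for $P$, more than $(p-1)d\ge pd/2$ pairs are wasted. The probability of this is at most $2^{pm}\theta^{pd/2}\le2^{-pd}$. Finally, $K2^{-d}\le D2^{-d}<1$, so
\[
\sum_{p\ge2}\binom Kp2^{-pd}\le(K2^{-d})^2\le D^24^{-d}.\qedhere
\]
\end{proof}

\section{Identifiability Testing Algorithm}\label{sec:algorithm}

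This section proves Corollary~\ref{cor:algorithm}. The algorithm first computes the surplus, and then removes redundant comparisons. It never uses the coordinates of the items.

\smallskip\noindent\textbf{(1) Algorithm for computing the surplus}:

We use the standard greedy method for Dilworth truncation \cite[Chapter 48]{schrijver}. Discard the users with $r_k<d$, and number the others $1,\ldots,K'$. For $k=1,\ldots,K'$ in turn, set
\[
t_k=\min\big\{r(P)-d-t(P\setminus\{k\}):\ k\in P\subseteq[k]\big\}.
\]
The function $r(P)$ is submodular and is evaluated by finding connected components. Each step is therefore a submodular function minimization, which takes deterministic polynomial time \cite{gls}.

By construction, $t(P)\le r(P)-d$ for every nonempty $P$. Summing over a partition gives $t([K'])\le\sigma(\G)$. Call $P$ \emph{tight} if equality holds for it. Every user lies in a tight set, and submodularity shows that the union of two intersecting tight sets is tight. The maximal tight sets therefore partition $[K']$, and $t([K'])=\sigma(\G)$. By Theorem~\ref{thm:main}, the framework is generically rigid exactly when $K'=K$ and $t([K])\ge D$.

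\smallskip\noindent\textbf{(2) Algorithm for selecting a minimally rigid design}:

Examine the comparisons of a rigid design one at a time, and delete a comparison whenever part (1) reports that the rest is still rigid. The remaining rows of $\Gamma(\G,X)$ form a minimal spanning set of a space of dimension $D+dK$. There are thus exactly $D+dK$ of them. This takes one run of part (1) per comparison. \qed

\section{Conclusion}

We treated the items of Simultaneous Metric and Preference Learning as pins on a family of quadrics with a common quadratic part. For generic items, a count over partitions of the users determines exactly how much of the metric a design reveals. This closes the gap between the necessary and the sufficient conditions of \cite{canal}. It also gives a polynomial time test, and shows that random comparisons reach the optimal sample size.

The results concern identifiability, and do not bound the conditioning of the rigidity matrix, which governs the effect of noise. That problem remains for future work, together with low rank metrics and normalized items (Questions~\ref{q:lowrank} and~\ref{q:sphere}).

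\end{document}
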